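# Axiomatic Characterization of All Euclidean Binary Dissimilarities and the Optimality of the Jaccard Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A dissimilarity between binary vectors is most useful when it can be represented by points of a Euclidean space or by a random hash function. Both properties have usually been examined one formula, or one parametric family, at a time. We study them for all measures that ignore the order of coordinates and the replication of data. First, we characterize all Euclidean measures, with no regularity assumption. They are given by power series in the Pearson correlation whose coefficients are positive semidefinite kernels of the two saturations. If shared zeros are ignored, the cosine replaces the correlation. Second, among hashable measures that ignore shared zeros and always separate disjoint sets, the *Jaccard distance* is the least one at every pair of nonzero vectors simultaneously. We also find the exact optimum for every polynomial rate at which collisions decay on small overlaps. As applications, we characterize the Jaccard distance without the Independent Symmetry axiom and determine which powers of the recently proposed generalized Hamming and Jaccard measures are Euclidean.

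## 1 Introduction

Dozens of coefficients are used to compare approval ballots, species lists, molecular fingerprints, and documents. The choice determines which tools are available. Kernel methods and principal coordinate analysis need a Euclidean representation [14], while sketching and similarity search rely on hashing [5, 6].

A recent paper [2] approaches this choice axiomatically. It gives two lists of seven axioms, one for the Hamming distance and one for the Jaccard distance. Its authors then question a shared axiom, *Independent Symmetry*, because it keeps vectors with different numbers of ones apart, and they propose measures that violate it. This raises two broader questions. What are all the measures with a usable geometry? And is there a reason to prefer the Jaccard distance once Independent Symmetry is dropped?

We start from just two axioms of [2], *Anonymity* and *Scaling*. They hold for every measure that depends only on the proportions in the $2\times2$ contingency table. Theorem 3.4 lists all Euclidean measures of this kind, and all positive semidefinite similarity coefficients. Theorem 4.2 does the same under the *Add Zero* axiom.

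We then turn to hashing. A good hash makes overlapping sets collide often and nearly disjoint sets collide rarely. One might expect that a hash can be improved at some overlaps at the expense of others, so that no single hash is best. Theorem 5.3 shows that a best one exists. If disjoint sets never collide, then no collision probability exceeds the Jaccard index. If collisions decay as the $k$-th power of the overlap, the optimum is the Jaccard index of the $k$-th Cartesian powers. Independent Symmetry is not assumed, and neither is any particular form of the hash. Table 1 gives an overview.

Table 1: Results for measures that satisfy Anonymity and Scaling. The last column assumes $f((1,0),(0,1))=1$.

| Further axioms | General form | Least measure |
|---|---|---|
| Euclidean | series in the Pearson correlation | |
| Euclidean, Add Zero | series in the cosine $C$ | $1-C$ |
| Euclidean, Add Zero, Indep. Sym. | series in the Dice index $D$ | $1-D$ |
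| Hashability, Add Zero | not determined here | Jaccard distance |

Finally, we show that no positive power of the $p$-Hamming or $p$-Jaccard measure of [2] is Euclidean for finite $p\neq1$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(u)_k=u(u-1)\cdots(u-k+1)$.

### 2.1 Binary Vectors

We identify $x\in\{0,1\}^n$ with the set of its ones. Its negation is $\bar x$, concatenation is $\circ$, and $x^m$ consists of $m$ copies of $x$. For a pair $x,y$, let $n_{ij}$ count the coordinates at which $x$ equals $i$ and $y$ equals $j$. The sizes of the two sets and of their intersection are
$$a=n_{11}+n_{10},\qquad b=n_{11}+n_{01},\qquad c=n_{11}.$$
The *saturations* of $x$ and $y$ are $s=a/n$ and $t=b/n$.

### 2.2 Dissimilarity and Similarity Measures

A *similarity measure* assigns a real number to each pair of binary vectors of equal length. A *dissimilarity measure* assigns a nonnegative one. The Hamming and Jaccard distances are $H=(n_{10}+n_{01})/n$ and $J=1-c/(a+b-c)$, with $J=0$ for two zero vectors. The *Pearson correlation*, the *cosine*, and the *Dice index* are
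$$r=\frac{n_{11}n_{00}-n_{10}n_{01}}{\sqrt{a(n-a)b(n-b)}}=\frac{c/n-st}{\sqrt{s(1-s)t(1-t)}},\qquad C=\frac{c}{\sqrt{ab}},\qquad D=\frac{2c}{a+b}.$$
We put $r=0$ if either vector is constant. We put $C=D=0$ if exactly one vector is zero, and $C=D=1$ if both are.

A *kernel* on a set is a symmetric real function of two arguments whose finite matrices are all positive semidefinite. Kernels are closed under nonnegative combinations, products, and pointwise limits. On each $\{0,1\}^n$, the functions $r$ and $C$ are Gram matrices, hence kernels. So is $D$, since $1/(a+b)=\int_0^\infty e^{-ua}e^{-ub}\,du$. For kernels $W_k$, the Cauchy–Schwarz inequality gives
$$\sum_k|W_k(s,t)|\le\Big(\sum_kW_k(s,s)\Big)^{1/2}\Big(\sum_kW_k(t,t)\Big)^{1/2}.\tag{1}$$

## 3 Axiomatic Characterization of Euclidean Measures

The first two axioms come from [2]. In an election, they say that voters' names and the size of the electorate are irrelevant. We apply them to both kinds of measures.

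**Definition 3.1** (Anonymity). A measure satisfies *Anonymity* if applying one permutation to the coordinates of both vectors never changes its value.

**Definition 3.2** (Scaling). A measure $f$ satisfies *Scaling* if $f(x^m,y^m)=f(x,y)$ for all $x,y$ and $m\ge1$.

The third axiom is the property studied by Gower and Legendre [14]. It concerns squared distances, so a measure that is itself a Euclidean distance is covered by squaring it.

**Definition 3.3** (Euclidean measure). A dissimilarity measure $f$ is *Euclidean* if for every $n$ there is a map $\Phi$ from $\{0,1\}^n$ to a Euclidean space with $f(x,y)=\|\Phi(x)-\Phi(y)\|^2$.

For example, $\Phi(x)=x/\sqrt n$ gives the Hamming distance. Equivalently, $f$ is Euclidean if
$$f(x,y)=K(x,x)+K(y,y)-2K(x,y)\tag{2}$$
for a similarity measure $K$ that is a kernel at every length. We call such a $K$ *positive semidefinite*. One can always take $K(x,y)=(f(x,\mathbf0)+f(y,\mathbf0)-f(x,y))/2$, the *associated kernel* of $f$, which inherits Anonymity and Scaling.

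Since we assume no continuity, we need two limiting exponents. Let $\mathcal K=\{0,1,2,\dots\}\cup\{\mathrm{ev},\mathrm{od}\}$, and put $r^0=1$, $r^{\mathrm{ev}}=\lim_j r^{2j}$, and $r^{\mathrm{od}}=\lim_j r^{2j+1}$. The last two vanish unless $y=x$ or $y=\bar x$.

**Theorem 3.4.** *A similarity measure $K$ is positive semidefinite and satisfies Anonymity and Scaling if and only if*
$$K(x,y)=\sum_{k\in\mathcal K}W_k(s,t)\,r(x,y)^k,\tag{3}$$
*where the $W_k$ are kernels on $\mathbb Q\cap[0,1]$, the sum $\sum_kW_k(s,s)$ is finite for every $s$, and $W_k(0,0)=W_k(1,1)=0$ for $k\ne0$. The kernels $W_0,W_1,W_2,\dots$ are unique. The Euclidean measures satisfying Anonymity and Scaling are exactly those given by (2) and (3).*

We expand $K$ at a fixed length and then let the length grow. For a sequence $I=(i_1,j_1,\dots,i_k,j_k)$ of distinct coordinates, let $\psi_I(x)=\prod_{l=1}^k(x_{i_l}-x_{j_l})$. Call $k$ *admissible* for the size $a$ if $k\le\min(a,n-a)$. In this case, let $e_k(x)$ be the vector $(\psi_I(x))_I$ divided by its norm. Otherwise, let $e_k(x)=0$. Put $Z_k(x,y)=\langle e_k(x),e_k(y)\rangle$.

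The first lemma is a form of a known block diagonalization [12, 22].

**Lemma 3.5.** *Every permutation-invariant kernel on $\{0,1\}^n$ equals $\sum_kW^n_k(s,t)Z_k(x,y)$, where each $W^n_k$ is a kernel on $\{0,1/n,\dots,1\}$ that vanishes unless $k$ is admissible for both $ns$ and $nt$.*

*Proof.* Let $V_k$ be the span of the polynomials $\psi_I$ of degree $k$, and let $L_a$ be the set of vectors of size $a$. We use two standard facts [17]. The spaces $V_k$, for $k\le n/2$, are pairwise nonisomorphic, absolutely irreducible representations of the symmetric group. The space $\mathbb R^{L_a}$ is the orthogonal sum of the restrictions of the admissible $V_k$, and these restrictions are injective.

For admissible $k$, define $T_{a,k}u=\sum_{x\in L_a}u(x)e_k(x)$. This map annihilates all summands except the $k$-th. By injectivity of restriction, its image is
$$\{(\lambda(\psi_I))_I:\lambda\text{ is a linear functional on }V_k\},$$
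which does not depend on $a$. Hence $T_{a,k}^*T_{b,k}$, whose matrix is $Z_k$, is a nonzero equivariant map between the $k$-th summands. By Schur's lemma, the $L_a\times L_b$ block of the given kernel $K$ is a linear combination of these maps. This defines $W^n_k$.

Fix a nonzero $w$ in the common image, and choose $u_a$ in the $k$-th summand with $T_{a,k}u_a=w$. Then $\langle u_a,Ku_b\rangle=\|w\|^2W^n_k(a/n,b/n)$, so $W^n_k$ is a kernel. □

The next bound is uniform in the length. It is what allows us to avoid a continuity assumption.

**Lemma 3.6.** *Let $x,y$ be nonconstant. For every $k$, we have $Z_k(x^m,y^m)\to r(x,y)^k$ as $m\to\infty$. If $y\notin\{x,\bar x\}$, then there are $\alpha,\beta\in[0,1)$ such that*
$$|Z_k(x^m,y^m)|\le 1/k+\alpha^k+\beta^k\qquad\text{for all }k,m\ge1.$$

*Proof.* The product $(x_i-x_j)(y_i-y_j)$ is $1$ if the coordinates $i,j$ have types $11$ and $00$. It is $-1$ if they have types $10$ and $01$, and $0$ otherwise. Counting sequences by the number $l$ of negative pairs gives, for $k$ admissible for both sizes,
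$$Z_k(x,y)=\sum_{l=0}^k(-1)^l\binom kl\frac{(n_{10})_l(n_{01})_l(n_{11})_{k-l}(n_{00})_{k-l}}{\sqrt{(a)_k(n-a)_k(b)_k(n-b)_k}}.\tag{4}$$
Let $\alpha$ and $\beta$ be $n_{11}n_{00}$ and $n_{10}n_{01}$, each divided by $\sqrt{a(n-a)b(n-b)}$. Replication preserves them, and (4) tends to $(\alpha-\beta)^k=r^k$. Moreover, $\alpha<1$ unless $y=x$, and $\beta<1$ unless $y=\bar x$.

Let $P_1,\dots,P_4$ be the hypergeometric distributions $P(l)=\binom kl(u)_l(w)_{k-l}/(u+w)_k$ with
$$(u,w)=(n_{10},n_{11}),\ (n_{01},n_{00}),\ (n_{01},n_{11}),\ (n_{10},n_{00}).$$
The $l$-th term of (4) has absolute value $\binom kl^{-1}\sqrt{P_1(l)P_2(l)P_3(l)P_4(l)}$. The terms with $0<l<k$ therefore contribute at most $\frac1k\sum_l\sqrt{P_1(l)P_2(l)}\le\frac1k$. Since $(w)_k/(u+w)_k\le(w/(u+w))^k$, the term $l=0$ contributes at most $\alpha^k$. Likewise, the term $l=k$ contributes at most $\beta^k$. The same calculation applies to $x^m,y^m$, and $Z_k=0$ for inadmissible $k$. □

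*Proof of Theorem 3.4.* Each term of (3) is a kernel satisfying both axioms, and the series converges by (1). This proves sufficiency.

Conversely, the axioms imply that $K(x,x)=v(s)$ depends only on the saturation. The kernels of Lemma 3.5 satisfy $\sum_kW^n_k(s,s)=v(s)$, so
$$\sum_k|W^n_k(s,t)|\le\sqrt{v(s)v(t)}.\tag{5}$$
Let $n$ run through a subsequence of the factorials along which, for all rational $s,t$, every $W^n_k(s,t)$ converges, and so do the sums over even $k$ and over odd $k$. Define
$$W_k=\lim_nW^n_k,\qquad W_{\mathrm{ev}}=\lim_{L\to\infty}\lim_n\sum_{k>L,\ k\text{ even}}W^n_k,$$
and define $W_{\mathrm{od}}$ likewise. These are kernels with $\sum_{k\in\mathcal K}W_k(s,s)=v(s)$. At $s\in\{0,1\}$, only $W_0$ can be nonzero.

Fix $x,y$ and replicate them to length $n$. By Scaling,
$$K(x,y)=\sum_kW^n_k(s,t)Z_k(x^m,y^m).$$
If a vector is constant, only $k=0$ occurs, and (3) follows. If the vectors are nonconstant and $y\in\{x,\bar x\}$, then $Z_k=r^k=\pm1$ for admissible $k$, and (3) follows from the definitions of the limits. In the remaining case, $|r|<1$. By Lemma 3.6 and (5), the terms with $k>L$ contribute at most $(1/L+\alpha^L+\beta^L)\sqrt{v(s)v(t)}$. Letting $n\to\infty$ and then $L\to\infty$ gives (3).

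For $s,t\in(0,1)$, the attainable values of $r$ are dense in an interval around $0$. They determine the coefficients of the power series, which proves uniqueness. The statement about Euclidean measures follows by taking associated kernels. □

The theorem gives the Hamming distance an extremal property. Let $f^\perp(s,t)$ denote the value of $f$ on an uncorrelated pair with saturations $s,t$.

**Corollary 3.7.** *If a Euclidean measure $f$ satisfies Anonymity and Scaling, then for nonconstant $x,y$,*
$$|f(x,y)-f^\perp(s,t)|\le|r(x,y)|\sqrt{f^\perp(s,s)f^\perp(t,t)}.$$
*The Hamming distance always attains equality.*

*Proof.* The left side is $2|\sum_{k\ne0}W_k(s,t)r^k|$, and $f^\perp(s,s)=2\sum_{k\neq0}W_k(s,s)$. Apply (1). For $H$, both sides equal $2|c/n-st|$. □

## 4 Axiomatic Characterization of Euclidean Measures with Add Zero

For sparse data, a coordinate at which both vectors are zero is often considered uninformative. The corresponding axiom of [2] is the following.

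**Definition 4.1** (Add Zero). A measure $f$ satisfies *Add Zero* if $f(x\circ(0),y\circ(0))=f(x,y)$ for all $x,y$.

We refer to Anonymity, Scaling, and Add Zero as the *set axioms*. Together they say that a measure depends only on the triple $(a,b,c)$ up to a common factor. A function $\varphi$ on the positive rationals is *positive definite* if $(a,b)\mapsto\varphi(a/b)$ is a kernel. By Bochner's theorem, the continuous ones are the mixtures of the functions $\cos(\xi\log u)$.

We state the next result for measures that vanish when an argument is the zero vector. Associated kernels have this property, and a kernel on nonzero vectors can always be extended in this way.

**Theorem 4.2.** *Such a similarity measure $K$ is positive semidefinite and satisfies the set axioms if and only if, for nonzero $x,y$,*
$$K(x,y)=\sum_{k=0}^\infty\varphi_k(a/b)\,C(x,y)^k+\varphi_\infty\mathbf 1[x=y],\tag{6}$$
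*where the $\varphi_k$ are positive definite, $\sum_k\varphi_k(1)<\infty$, and $\varphi_\infty\ge0$ is a constant. The representation is unique.*

*Proof.* Sufficiency follows as before. Conversely, the set axioms give $K(x,x)$ the same value $v$ for all nonzero $x$. Take the kernels $W_k$ of Theorem 3.4, which are bounded by $v$. Choose a sequence of integers $N\to\infty$ along which $W_k(s/N,t/N)$ converges for all finite $k$ and all rational $s,t\in(0,1]$. The limits $L_k(s,t)$ are kernels with $\sum_kL_k(s,s)\le v$.

Pad distinct nonzero $x,y$ with zeros to $N$ times their length. This preserves $K$, and the correlation tends to $C(x,y)<1$. Dominated convergence in (3) gives $K(x,y)=\sum_kL_k(s,t)C^k$.

We may assume $s,t\le1/2$, by padding. The attainable values of $C$ then depend only on $s/t$ and accumulate at $0$. By the set axioms, $K$ is determined by $s/t$ and $C$. Uniqueness of power series shows that $L_k(s,t)=\varphi_k(s/t)$ for a uniquely determined function $\varphi_k$. It is positive definite because every finite set of positive rationals can be scaled into $(0,1/2]$. The case $x=y$ determines $\varphi_\infty=v-\sum_k\varphi_k(1)\ge0$. □

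For example, the overlap coefficient $c/\min(a,b)$ has $\varphi_1(4)=2>\varphi_1(1)$, so it is not positive semidefinite. The Braun-Blanquet coefficient $c/\max(a,b)$ has $\varphi_1(u)=e^{-|\log u|/2}$, so it is.

We can now describe the exact effect of the axiom questioned in [2].

**Definition 4.3** (Independent Symmetry). A measure satisfies *Independent Symmetry* if exchanging $x_i$ with $y_i$ at a single coordinate never changes its value.

**Corollary 4.4.** *A dissimilarity measure $f$ is Euclidean and satisfies the set axioms and Independent Symmetry if and only if*
$$f=\sum_{k\ge1}w_k(1-D^k)+w_\infty\mathbf1[x\ne y]$$
*for nonnegative weights with a finite sum.*

*Proof.* Sufficiency holds because $D^k$ and $\mathbf 1[x=y]$ are kernels with unit diagonal that satisfy all four axioms. Conversely, double a pair $x\neq y$ and exchange the two vectors in the second half. This preserves $f$ and $D$ and makes the sizes equal, so that $C=D$. Now (2) and (6) give the formula, with $w_k=2\varphi_k(1)$ and $w_\infty=2\varphi_\infty$. □

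The Jaccard distance has $w_k=2^{-k}$. More generally, for $\theta>0$, the index $c/(c+\theta(n_{10}+n_{01}))$ equals $D/(2\theta-(2\theta-1)D)$. Its coefficients are nonnegative exactly when $\theta\ge1/2$, which recovers a threshold from [14].

To compare different measures, we fix their scale.

**Definition 4.5** (Disjointness). A dissimilarity measure $f$ satisfies *Disjointness* if $f((1,0),(0,1))=1$.

**Corollary 4.6.** *On nonzero vectors, $1-C$ is the pointwise least Euclidean measure satisfying the set axioms and Disjointness. If Independent Symmetry is added, the least one is $1-D$.*

*Proof.* Both measures satisfy the respective axioms. For the associated kernel of $f$, Disjointness says that $v-\varphi_0(1)=1/2$. By (6), $K\le\varphi_0(1)+C/2$, so $f=2v-2K\ge1-C$. For the second claim, the weights in Corollary 4.4 sum to $1$. □

## 5 Axiomatic Characterization of the Jaccard Distance by Hashing

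Euclidean geometry thus favors the cosine and the Dice index. Adding the triangle inequality does not lead to Jaccard either: $1-c/\max(a,b)$ is Euclidean, is a metric [18], and lies below $J$. The following stronger requirement [6] does.

**Definition 5.1** (Hashability). A dissimilarity measure $f$ satisfies *Hashability* if for every $n$ there is a random function $h$ on $\{0,1\}^n$, called a *hash for $f$*, with $\Pr[h(x)\ne h(y)]=f(x,y)$ for all $x,y$.

For example, MinHash returns the first element of a set in a random order, and it is a hash for $J$ [5]. The empty set receives a value of its own.

Suppose that $f$ satisfies Hashability and the set axioms. The collision probability $S=1-f$ is an average of kernels, so it has the form (6) on nonzero vectors. Let $F(u)$ be its value on two sets of equal size with cosine $u$. Then $F(1)=1$, and $F(u)=\sum_j\varphi_j(1)u^j$ for $u<1$. In particular, $F$ is nondecreasing. Similarity search benefits when $F$ decays quickly near $0$.

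**Definition 5.2** (Order). Let $k\ge1$. Such a measure has *order $k$* if $F(u)=O(u^k)$ as $u\to0$. For $k\ge2$, we also require that $F(u)\to1$ as $u\to1$.

Order $1$ is equivalent to Disjointness.

**Theorem 5.3.** *If a dissimilarity measure $f$ satisfies the set axioms and Hashability and has order $k$, then for all nonzero $x,y$,*
$$1-f(x,y)\le Q_k(x,y):=\frac{c^k}{a^k+b^k-c^k}.$$
*The measure $1-Q_k$ itself has all these properties. In particular, the Jaccard distance is the least measure satisfying the set axioms, Hashability, and Disjointness.*

The usual way to obtain order $k$ is to concatenate $k$ MinHashes, which gives collision probability $Q_1^k$. This is not optimal: for $a=b=2$ and $c=1$, we have $Q_1^2=1/9$ and $Q_2=1/7$.

The difficulty is that a hash may depend on its input in an arbitrary way. We show that, after a suitable change of hash, the hash value almost always identifies $k$ elements of the input. We use Finner's inequality [13] in the following form. If events $E_1,\dots,E_q$ are determined by independent variables, and each variable is used by at most $d$ events, then $\Pr[\bigcap_lE_l]\le\prod_l\Pr[E_l]^{1/d}$.

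**Lemma 5.4.** *Let $f$ be as in Theorem 5.3. Let $0\le j\le k$, let $\Lambda$ be a finite set of positive integers, and let $\varepsilon>0$. For all sufficiently large $m$ and all $N\ge m\max\Lambda$, there is a random pair $(h,\tau)$ such that:*

1. *$h$ is a hash for $f$ on the subsets of $[N]$;*
2. *$\tau$ assigns to each hash value a $j$-element subset of $[N]$, its tag;*
3. *$\Pr[\tau(h(A))\not\subseteq A]\le\varepsilon$ for every set $A$ with $|A|/m\in\Lambda$.*

*Proof.* We use induction on $j$. For $j=0$, all tags are empty. Assume the statement for some $j<k$. Fix $m>2(j+1)^2$ so large that
$$j^2/m+4\big(1-F(1-j/m)\big)\le\varepsilon/2.\tag{7}$$
The left side is zero if $j=0$, and tends to zero with growing $m$ otherwise. Fix also $N$. Below, an integer $B$ tends to infinity, and implied constants may depend on everything except $B$.

*Construction.* Apply the induction hypothesis with $Bm$ in place of $m$, on the ground set $[B^{k+2}]$. It gives $(h,\tau)$ with error $o(1)$. Independently, draw $u_1,\dots,u_{BN}$ uniformly from this ground set, with replacement. Among any $O(B)$ draws, a repetition has probability $O(B^{-k})$.

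Split the positions $1,\dots,BN$ into $N$ blocks of size $B$. For $I\subseteq[N]$, let $U_I$ be the set of elements drawn in the blocks indexed by $I$. If the draws are distinct, put $h'(I)=h(U_I)$. Otherwise, let $h'$ be an independent hash for $f$. By the set axioms, $h'$ is a hash for $f$. We will give it tags of size $j+1$.

Consider $I$ with $|I|/m\in\Lambda$, and let $z=h(U_I)$. Call $I$ *good* if the draws are distinct and the following hold.

- The tag $\tau(z)$ lies in $U_I$, and its set of positions $P$ meets $j$ different blocks. We denote the set of these blocks by $T$.
- Redrawing the other $j(B-1)$ positions of these blocks preserves the hash value $z$ with conditional probability at least $1/2$.

*Most sets are good.* Condition on $h$, $\tau$, and the set $U_I$, and suppose that the draws are distinct and $\tau(z)\subseteq U_I$. The elements of $U_I$ are arranged uniformly at random. Two tag elements share a block with probability at most $j^2/m$. If none do, the elements to be redrawn form a uniform $j(B-1)$-element subset of $U_I\setminus\tau(z)$.

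Compare this with redrawing a uniform subset of $U_I$ of the same size. Such a subset avoids $\tau(z)$ with probability at least $1-j^2/m\ge1/2$. Unconditionally, redrawing it changes the hash value with probability at most $1-F(1-j/m)+o(1)$. Requiring the subset to avoid the tag at most doubles this probability, and Markov's inequality costs another factor of $2$. By (7),
$$\Pr[I\text{ is not good}]\le\varepsilon/2+o(1).\tag{8}$$

*Good sets with a common value share one more block.* All good sets with value $z$ have the same $P$ and $T$, and they all contain $T$. We claim that, with probability $1-o(1)$, their intersection is larger than $T$ for every $z$ that has a good set.

Fix a set $P$ of $j$ positions in different blocks, and let $T$ be the set of those blocks. Fix distinct sets $I_1,\dots,I_q$ of the allowed sizes whose intersection is exactly $T$. Since $m>j$, we have $q\ge2$. Obtain $A_l$ from $U_{I_l}$ by redrawing the positions outside $P$ in the blocks of $T$, independently for each $l$. Let $E$ be the event that $A_1,\dots,A_q$ have a common hash value whose tag is $\{u_i:i\in P\}$. If $I_1,\dots,I_q$ are good, with a common value and with tag positions $P$, then $E$ has conditional probability at least $2^{-q}$. So it suffices to bound $\Pr[E]$.

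Condition on $h$, $\tau$, and $(u_i)_{i\in P}$. Let $\mu_l(z)$ be the conditional probability that $h(A_l)=z$ if $\tau(z)=\{u_i:i\in P\}$, and let it be zero otherwise. Put $\mu=\max_l\mu_l$ and $\theta=1/(q-1)$. Each remaining draw is used by at most $q-1$ of the sets $A_l$. Finner's inequality and then Hölder's inequality give
$$\Pr[E]\le\mathbb E\sum_z\mu(z)^{1+\theta}\le\Big(\mathbb E\sum_z\mu(z)\Big)^{1-\theta}\Big(\mathbb E\sum_z\mu(z)^2\Big)^{\theta}.$$

The quantity $\mathbb E\sum_z\mu_l(z)$ is the probability that the tag of $A_l$ occupies the positions $P$. The draws forming $A_l$ are exchangeable, so this is at most $\binom{Bm}{j}^{-1}+O(B^{-k})=O(B^{-j})$.

The quantity $\mathbb E\sum_z\mu_l(z)^2$ is at most the collision probability of two copies of $A_l$ that share only the draws at $P$. Since $f$ has order $k$, this is at most $F(j/(B|I_l|))+O(B^{-k})=O(B^{-k})$.

Hence $\Pr[E]=O(B^{-j-\theta(k-j)})=o(B^{-j})$. There are $O(B^j)$ choices of $P$ and $O(1)$ choices of the family $I_1,\dots,I_q$. A union bound proves the claim.

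When the conclusion of the claim holds, tag each value that has a good set by $T$ together with one further element common to all its good sets. Choose all other tags arbitrarily. By (8), the error is at most $\varepsilon$ for large $B$. □

*Proof of Theorem 5.3.* The index $Q_k$ is the Jaccard index of the $k$-th Cartesian powers of the two sets. Thus MinHash on $k$-tuples is a hash for $1-Q_k$. The set axioms and the order are clear from the formula.

For the inequality, we may assume $x\ne y$. If $c=0$, then $S(x,y)=\varphi_0(a/b)\le\varphi_0(1)=0$. So let $c\ge1$. Apply Lemma 5.4 with $j=k$, $\Lambda=\{ac,bc\}$, and $N=abm$. Let $A,A'$ be independent uniform subsets of $[N]$ of sizes $acm$ and $bcm$. Their size ratio is exactly $a/b$, and $|A\cap A'|/m\to c^2$ in probability. So their cosine tends to $C(x,y)<1$, and (6) gives $\mathbb E\,S(A,A')\to S(x,y)$ as $m\to\infty$.

Given $(h,\tau)$, for each $k$-element set $R$ let $\alpha_R=\Pr[\tau(h(A))=R\subseteq A]$. Define $\beta_R$ in the same way from $A'$. By independence,
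$$\mathbb E\,S(A,A')\le2\varepsilon+\mathbb E\sum_R\alpha_R\beta_R.$$
Sort the two families separately as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$. This can only increase the sum of products.

Put $\alpha=(c/b)^k$ and $\beta=(c/a)^k$, and fix $L$. For $l\le L$, the sum $\alpha_1+\dots+\alpha_l$ is at most the probability that $A$ contains one of $l$ given $k$-element sets. On any $kL$ coordinates, the law of $A$ tends uniformly to the product measure with density $c/b$. Under a product measure, decreasing events are positively correlated [16]. Hence
$$\alpha_1+\dots+\alpha_l\le1-(1-\alpha)^l+o(1)=\sum_{i=1}^l\alpha(1-\alpha)^{i-1}+o(1),$$
uniformly in $(h,\tau)$, and likewise for the $\beta_i$. All four sequences involved are nonincreasing. Summation by parts, applied twice, gives
$$\sum_{i\le L}\alpha_i\beta_i\le\sum_{i\ge1}\alpha\beta\big((1-\alpha)(1-\beta)\big)^{i-1}+o(1)=\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}+o(1).$$
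The last fraction is $Q_k(x,y)$. The terms with $i>L$ contribute at most $\alpha_{L+1}\le1/L$. Therefore $S(x,y)\le Q_k(x,y)+2\varepsilon+1/L$, where $\varepsilon$ and $L$ are arbitrary. □

Minimality can be replaced by another axiom of [2], which requires shared ones to reduce the dissimilarity quickly.

**Definition 5.5** (Convergence). A dissimilarity measure $f$ satisfies *Convergence* if $f(x\circ(1)^n,y\circ(1)^n)\le f(x,y)/2$ for all $x,y\in\{0,1\}^n$.

**Theorem 5.6.** *A dissimilarity measure satisfies Anonymity, Scaling, Add Zero, Disjointness, Hashability, and Convergence if and only if it is the Jaccard distance.*

*Proof.* The Jaccard distance satisfies Convergence because appending $n$ shared ones at least doubles the union. We have already checked the other axioms.

Conversely, let $f$ satisfy the axioms. For rational $u\in[0,1]$, let $g(u)$ be the collision probability of a nonempty set and a subset of relative size $u$. Theorem 5.3 gives $g(u)\le u$ for $u>0$. Call $u>0$ *tight* if $g(u)=u$.

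Convergence gives $1-g(u)\le(1-g(2u-1))/2$ for $u\ge1/2$. By iteration, $1-g(u)\le2^{-i}$ whenever $1-u\le2^{-i}$. Hence $1-2^{-i}$ is tight for all $i\ge1$, and $1-g(u)\le2(1-u)$. Hashability implies the triangle inequality, so for $0<u\le u'$ we get $|g(u)-g(u')|\le2(1-u/u')$.

Next, we show that a product of tight numbers $u,u'$ is tight. Choose $d$ so that $\Lambda=\{d,du,duu'\}$ consists of integers. Apply Lemma 5.4 with $j=k=1$ and $N=dm$, and let $e(A)$ be the single element of $\tau(h(A))$. Choose uniformly $A\subseteq[N]$ of size $uN$, and then $A'\subseteq A$ of size $uu'N$.

The event $h(A)=h([N])$ has probability $u$. Except with probability $\varepsilon$, it implies $e([N])\in A$, which also has probability $u$. Therefore
$$\Pr[e([N])\in A,\ h(A)\ne h([N])]\le\varepsilon.$$
Since $\Pr[e(A)\in A']\le u'$, the same reasoning gives
$$\Pr[e(A)\in A',\ h(A')\ne h(A)]\le\varepsilon.$$
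Outside these two events, $e([N])\in A'$ forces all three hash values to agree. Thus $g(uu')\ge uu'-2\varepsilon$ for every $\varepsilon$, so $uu'$ is tight.

The powers of the numbers $1-2^{-i}$ are dense in $(0,1]$. By continuity, every rational $u\in(0,1]$ is tight. For nonzero $x,y$ whose union has size $w$, the triangle inequality through the union now gives
$$f(x,y)\le(1-a/w)+(1-b/w)=J(x,y).$$
Theorem 5.3 gives the reverse inequality. Finally, $1/2=1-g(1/2)\le(1-g(0))/2$ forces $g(0)=0$, which settles the pairs with one zero vector. □

Theorem 5.3 also limits approximate hashing. Following [8], the *distortion* of a similarity measure $S$ is the infimum of those $\delta$ for which, at every length, some hash on nonzero vectors has collision probabilities between $S/\delta$ and $S$.

**Corollary 5.7.** *Suppose that $S$ satisfies the set axioms, vanishes on disjoint nonempty sets, and satisfies $Q_1\le S\le1$. Then its distortion is $\sup S/Q_1$, taken over intersecting pairs.*

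*Proof.* MinHash gives the upper bound. Conversely, suppose that $\delta$ is feasible at every length. Randomly permuting the coordinates makes the collision probabilities depend only on $n,a,b,c$. Let $P(a,b,c)$ be a subsequential limit as $n\to\infty$. Average $P(Ba,Bb,Bc)$ over $B$ using an invariant mean on the multiplicative semigroup of positive integers, which exists because this semigroup is commutative.

At each length, the collision matrices form a closed convex set, so the average is again a collision probability. It satisfies the set axioms and lies between $S/\delta$ and $S$. Give the zero vector its own hash value. Theorem 5.3 with $k=1$ yields $S/\delta\le Q_1$. □

For the Dice and Braun-Blanquet coefficients, this recovers the value $2$ found in [8].

## 6 The Cost of Rejecting Independent Symmetry

Let $M_p(u,w)=((u^p+w^p)/2)^{1/p}$ for $p>0$, and let $M_0(u,w)=\sqrt{uw}$. The measures proposed in [2] are
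$$H_p=\frac{2M_p(n_{10},n_{01})}{n},\qquad J_p=\frac{2M_p(n_{10},n_{01})}{2M_p(n_{10},n_{01})+c}.$$
By Corollary 5.7, the similarity $1-J_p$ has distortion $\sup M_1/M_p=2^{1/p-1}$ for $0<p\le1$. For the geometric Jaccard measure $J_0$, the distortion is infinite.

A common remedy for a non-Euclidean measure is to take a root of it. For these measures, no root helps.

**Theorem 6.1.** *Let $0\le p<\infty$ and $\gamma>0$. The measure $H_p^\gamma$ is Euclidean if and only if $p=1$ and $\gamma\le1$. The same holds for $J_p^\gamma$.*

*Proof.* The measures $H$ and $J$ are Euclidean, and powers $\gamma\le1$ preserve this property [20].

For the converse, note that $mJ_p(x\circ(1)^m,y\circ(1)^m)\to nH_p(x,y)$. Pointwise limits preserve the Euclidean property, so it suffices to treat $f=(H_p/2)^\gamma$. Suppose that $f$ is Euclidean. If $p=0$, then every vector is at distance $0$ from the zero vector. This forces $f=0$, which is false. So $p>0$.

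Take the expansion (3) of the associated kernel. For a small rational $\varepsilon>0$, put $s=1/2-\varepsilon$, $t=1/2+\varepsilon$, and $\sigma=st$. If both saturations equal $s$, or both equal $t$, then $f=\sigma^\gamma(1-r)^\gamma$. Hence $W_k(s,s)=W_k(t,t)$ for finite $k\ge1$, and
$$2\sum_{k\ge1}kW_k(s,s)u^{k-1}=\gamma\sigma^\gamma(1-u)^{\gamma-1}\qquad(0\le u<1).\tag{9}$$
The condition $W_2(s,s)\ge0$ gives $\gamma\le1$.

For saturations $s$ and $t$, define $z$ by $\varepsilon z=2\varepsilon^2+\sigma(1-r)$. Then $n_{10}/n=\varepsilon(z-1)$ and $n_{01}/n=\varepsilon(z+1)$. Thus $f=\varepsilon^\gamma G(z)$, where $G(z)=M_p(z-1,z+1)^\gamma$. By (3), $G$ extends analytically to the complex disc given by $|r|<1$. Since $|W_k(s,t)|\le W_k(s,s)$ for $k\geq 1$, equation (9) gives, on this disc,
$$|G'(z)|\le\gamma\big(\sigma(1-|r|)/\varepsilon\big)^{\gamma-1}.\tag{10}$$

The point $z=1$ has $r=s/t$, so it lies inside the disc. As $G(1)>0$, the function $(z-1)^p=2G(z)^{p/\gamma}-(z+1)^p$ extends analytically through $1$. Therefore $p$ is an integer.

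Now $P(z)=((z-1)^p+(z+1)^p)/2$ is a polynomial whose roots are simple and lie on the imaginary axis. The disc lies in the right half-plane, where $G$ continues as $P^{\gamma/p}$. Fix $z$ in this half-plane and let $\varepsilon\to0$. Then $\sigma(1-|r|)/\varepsilon\to\operatorname{Re}z$, so (10) yields
$$|G'(z)|\le\gamma(\operatorname{Re}z)^{\gamma-1}.$$
Take $z=z_0+\delta$, where $z_0$ is a root of $P$ and $\delta\downarrow0$. The left side has exact order $\delta^{\gamma/p-1}$, while the right side is $\gamma\delta^{\gamma-1}$. This forces $p=1$. □

The limit $p=\infty$ does give Euclidean measures without Independent Symmetry. Indeed, $H_\infty=H+|s-t|$, where $|s-t|$ is the Hamming distance between the sorted vectors. Also, $1-J_\infty=\sum_{k\ge1}2^{-k}(c/\max(a,b))^k$ is a kernel.

However, no Euclidean measure satisfying the set axioms and Disjointness can place a small set close to a much larger superset. By Corollary 4.6, their dissimilarity is at least $1-\sqrt{a/b}$. The effect of saturation observed in [2] therefore persists without Independent Symmetry.

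## 7 Related Work

Anonymity, Scaling, Add Zero, Independent Symmetry, and Convergence are taken from [2]. Gower and Legendre [14] examined the metric and Euclidean properties of a list of coefficients and of two parametric families. Kjos-Hanssen [18] determined the metrics in the symmetric Tversky family.

Theorem 3.4 is modeled on Schoenberg's theorem [21], which describes the continuous invariant kernels on the infinite-dimensional sphere as power series with nonnegative coefficients. We follow his plan of combining a finite expansion with a uniform estimate. The two discontinuous terms appear in the work of Christensen and Ressel [9]. Coefficients that are themselves positive definite functions or kernels appear in the theorems of Berg and Porcu [4] and of Guella and Menegatto [15] on products with spheres. Those results assume positivity on the whole product. We assume it only on binary vectors, for which the saturations restrict the possible correlations.

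The finite expansion is due to Dunkl [12] and Schrijver [22]. Neretin [19] classified the continuous unitary representations of the group of measure-preserving transformations. That result is closely related to the continuous case of Theorem 3.4, but we do not use it.

Charikar [6] gave necessary conditions for Hashability, and Chierichetti and Kumar [7] determined the transformations that preserve it. Chierichetti et al. [8] computed the distortions of several individual coefficients. Christiani and Pagh [10] showed that sampling tuples of elements can outperform MinHash. Their lower bounds, and those of Ahle and Knudsen [1], concern exponents of search complexity, whereas Theorem 5.3 bounds the collision probability exactly.

The closest result to Theorem 5.3 is that of Bavarian et al. [3]. They proved that MinHash is asymptotically optimal on independent random sets among rules that must output an element of the input. The last step of our proof adapts their use of independent sets and sorted output probabilities. Lemma 5.4 is what extends the bound to arbitrary hashes and to higher orders. It is similar in spirit to the theorem of Dinur and Friedgut [11] that intersecting families are essentially contained in juntas.

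## 8 Conclusions

We have described all Euclidean measures that depend only on the proportions in a binary contingency table. Whether a given formula is Euclidean is decided by its Taylor coefficients in the correlation or, under Add Zero, in the cosine. Among Euclidean set measures, the cosine is extremal. Among hashable ones, the Jaccard distance is extremal, and its Independent Symmetry is a consequence of this optimality.

We have found the optimal hashable measure of each order, but we have not listed all hashable measures. It also remains open what the best collision probabilities are when disjoint sets may collide with a fixed positive probability.
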